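# OPTIMALITY OF SIZE-CONDITIONAL LINEAR CONTROL VARIATES AMONG ALL UNBIASED SEMI-VALUE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SLICE estimator of semi-values subtracts a size-wise mean and a linear term from the utility, and treats what remains as Monte Carlo noise. That remainder is structured and is observed exactly, so a better design or an adaptive algorithm might remove much of it. We prove Cramér–Rao bounds that rule this out for Gaussian tree ensembles. With $n$ players and at most $cn^t$ queries, trees of depth at least $2t-1$ cost every unbiased algorithm a constant fraction of what they cost optimally allocated Monte Carlo. This holds for every mixture of depths up to $\sqrt n$, and for all Beta-Shapley and weighted Banzhaf values. Consequently, between $10n$ and $cn^2$ queries, paired sampling with one linear control is optimal up to a universal constant for Shapley and Banzhaf values on every such ensemble. When all interaction orders carry equal variance, size-conditional linear controls attain the optimal leading constant for the Shapley value at near-linear budgets. We also determine the worst-case query complexity of approximating Shapley values of games of any fixed order $k\ge3$: it is $\Theta(\min\{n/\varepsilon^2,n^{\lceil k/2\rceil}\})$, whether or not bias is allowed.

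## 1 INTRODUCTION

Semi-values (Dubey et al., 1981), including the Shapley and Banzhaf values, score each of $n$ players by averaging its marginal contributions to a utility $U$. In feature attribution, evaluations of $U$ are expensive, and estimators are compared by their mean squared error (MSE) at a budget of $T$ evaluations.

One line of work reduces this error by subtracting a tractable part of $U$ from independent samples (Witter et al., 2025; Li et al., 2026; Liu et al., 2026). SLICE (Anonymous, 2027) subtracts only a size-wise mean and a linear term, and it matches or beats all of its baselines on tree ensembles. Another line abandons independent sampling for quasi-Monte Carlo points, orthogonal arrays or adaptive Bayesian designs (Mitchell et al., 2022; Uribarri & Matakos, 2026; Rundel et al., 2026).

SLICE thus raises a question about both lines. *Once the size-wise mean and linear part are removed, can any algorithm do substantially better than sampling the rest?* The existing theory does not answer it (Section F). Efficiency results compare estimators within a sampling family, and lower bounds for low-order games concern exact computation.

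We answer the question by bounding the information carried by each query, however the queries are chosen. Our contributions are the following.

- We prove an information inequality for adaptive algorithms with exact queries and unlimited computation, and give five rules for verifying its hypothesis (Lemmas 4.2 and 4.3).
- On every Gaussian tree ensemble of depth at most $\sqrt n$, we show that the variance due to depths $k\ge2t-1$ can be reduced by only a constant factor with $cn^t$ queries (Theorem 5.1). For the Shapley value this threshold is sharp.
- For Shapley and Banzhaf values, we determine the optimal MSE on each such ensemble, up to a universal constant, for $10n\le T\le cn^2$ (Theorem 5.3).
- For games of fixed order, we show that no algorithm improves by more than a constant on the cheaper of plain sampling and exact computation (Theorem 5.4).
- In two settings, we show that the size-conditional linear residual determines the optimal MSE up to a factor $1+o(1)$ (Theorems 5.5 and 5.6).

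## 2 PRELIMINARIES

### 2.1 Semi-values

For a coalition $S\subseteq[n]$, write
$$s=|S|,\quad d=n-s,\quad p=s/n,\quad \delta=1-p,\quad \sigma^2=p\delta,\quad \theta=1-\delta/2,\quad x_S=\mathbf 1_S-p\mathbf 1 .$$
We add a subscript $s$ when needed, and primes refer to a second coalition $S'$. The operator $\mathbb E_s$ averages over coalitions of size $s$, and $P$ projects onto $\mathbf 1^\perp$. Then $\mathbb E_s[x_Sx_S^\top]=\nu_sP$, where $\nu_s=n\sigma_s^2/(n-1)$. Sums over sizes run from $1$ to $n-1$.

A semi-value has weights $m_1,\dots,m_n\ge0$ summing to one. Its coordinate $\phi_i(U)$ gives weight $m_s$ to the mean marginal contribution of $i$ to coalitions of size $s-1$. Collecting the coefficient of each $U(S)$ gives
$$P\phi(U)=\sum_s\frac{\omega_s}{\sigma_s^2}\,\mathbb E_s[U(S)x_S],\qquad \omega_s:=\delta m_s+p\,m_{s+1}.\tag{1}$$

The Shapley value has $m_s=\omega_s=1/n$. Beta-Shapley with $\alpha,\beta\ge1$ has $m_s\asymp m_{s+1}\asymp n^{-1}\delta^{\alpha-1}p^{\beta-1}$, by Stirling's formula. The weighted Banzhaf value with parameter $p_0\in(0,1)$ has $m_s=\mathbb P(\mathrm{Bin}(n-1,p_0)=s-1)$. A semi-value is *symmetric* if $m_s=m_{n+1-s}$.

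A game has *order at most $k$* if it is a polynomial of degree at most $k$ in $\mathbf 1_S$. It is *size-wise affine* if it has the form $\mu_s+\langle b_s,x_S\rangle$.

### 2.2 Optimal sampling distribution

Suppose that a control with known semi-value has been subtracted from $U$, and that the residual has second moment $v_s$ at size $s$. Evaluate the empty and full coalitions, and estimate the remaining terms by importance sampling with size distribution $q$. With $T$ samples, this estimator is unbiased and satisfies (Li et al., 2026)
$$\mathrm{MSE}\le\frac1T\sum_s\frac{\Lambda_s^2v_s}{q_s},\qquad \Lambda_s^2:=n^2\Big(\frac{m_s^2}{s}+\frac{m_{s+1}^2}{n-s}\Big).\tag{2}$$
The infimum of this bound over $q$ is $V[v]/T$, given by the Neyman allocation $q_s\propto\Lambda_s\sqrt{v_s}$. For the centered values $P\phi$ it is $V_\perp[v]/T$. Here
$$V[v]:=\Big(\sum_s\Lambda_s\sqrt{v_s}\Big)^2,\qquad V_\perp[v]:=n\Big(\sum_s\frac{\omega_s\sqrt{v_s}}{\sigma_s}\Big)^2 .$$
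The two quantities coincide for the Shapley value.

### 2.3 Algorithms and tree ensembles

An *algorithm* makes at most $T$ exact queries, which may depend on earlier answers and on a random seed. It is *unbiased* if $\mathbb E\widehat\phi=\phi(U)$ for every fixed game. When $U$ is random, the algorithm knows its law, and $\mathrm{MSE}=\mathbb E\|\widehat\phi-\phi(U)\|_2^2$ also averages over $U$.

We use four kernels:
$$I=|S^c\cap S'^c|,\qquad J=|S^c\cup S'^c|,\qquad g=\frac{\langle x_S,x_{S'}\rangle}{n}=\frac In-\delta\delta',\qquad B=1-\frac J{2n}.$$
Products of kernels are entrywise. We write $K\succeq K'$ if $K-K'$ is positive semidefinite (PSD).

**Definition 2.1 (Gaussian tree ensemble).** *A Gaussian tree ensemble with summable depth profile $a_k\ge0$ is a centered Gaussian game with covariance $\sum_ka_kB^k$.*

This is the path-dependent tree utility (Lundberg et al., 2020), which the SLICE experiments also use, applied to a random model. Take one depth-$k$ tree for each sequence in $[n]^k$, splitting on the $l$-th feature of the sequence at level $l$. Let every split be balanced, and give the leaves independent $N(0,a_k/n^k)$ values. A level contributes a factor $1$ to the covariance if its feature lies in $S\cap S'$, and $1/2$ otherwise. Averaging over sequences gives $B^k$.

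The trees of depth at least $r$ have variance profile
$$v^{(r)}_s:=\sum_{k\ge r}a_k\theta_s^k .$$

Let $e_A(S)=\mathbf 1\{A\subseteq S\}$. If $A$ consists of $k$ uniform draws from $[n]$, each retained with probability $1/2$, then $B^k=\mathbb P(A\subseteq S\cap S')$. A Gaussian tree ensemble is therefore a combination of the games $e_A$ with independent centered coefficients.

## 3 MOTIVATIONS

**Structural Decomposition of the Utility.** Following the diagnostic regression of Anonymous (2027), write $U(S)=\mu_s+\langle b_s,x_S\rangle+\varepsilon_S$. If the residuals were independent across coalitions, correlated queries could not cancel them. For a depth-three ensemble, however, the $2^n$ residuals depend on only $O(n^3)$ parameters.

**Variance Reduction Beyond Sampling.** Such structure can be exploited without learning it. For symmetric semi-values, pairing each coalition with its complement cancels all quadratic terms in $\pm1$ coordinates. With $O(n^2)$ queries, Shapley values of order-four games can be computed exactly, although those games have $\Theta(n^4)$ parameters. Counting parameters therefore gives no valid limit on variance reduction.

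**Information in Exact Queries.** An algorithm may query nearly identical coalitions and combine the answers with huge weights of both signs. There is no observation noise to penalize this. We need an inequality that holds for all real weights and also records which coalition sizes are informative about each depth.

## 4 METHOD

### 4.1 Overview

We perturb the game by a size-conditional linear term $h(s)\langle\zeta,x_S\rangle$. An unbiased algorithm must respond to each of the $n-1$ directions of $\zeta$. We show that the nonlinear part of the game hides the perturbation so well that the Fisher information of any $T$ queries has trace at most $T$.

### 4.2 Masking kernels

**Definition 4.1.** *A PSD kernel $R$ masks a function $h$ at cost $\gamma\ge0$ if, for every finite list of coalitions $S_a$ and all vectors $w_a,y_a$ in any Euclidean space,*
$$\Big(\sum_ah(S_a)\langle w_a,y_a\rangle\Big)^2\le\Big(\sum_a\gamma(S_a)\Big)\sum_{a,b}R(S_a,S_b)\langle w_a,w_b\rangle\langle y_a,y_b\rangle.\tag{3}$$

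Consider a random procedure that either discards each coalition or gives it one of finitely many labels. Its *collision kernel* is the probability that $S$ and $S'$ are both kept and receive the same label. Collision kernels are PSD.

**Lemma 4.2 (Masking rules).** *(i) The kernel $1$ masks $1$ at cost $1$. If $R$ masks $h$ at cost $\gamma$, then:*

*(ii) $f(S)f(S')R$ masks $fh$ at cost $\gamma$, for every function $f$;*

*(iii) $Q^2R$ masks $Q(S,S)h(S)$ at cost $\gamma$, for every PSD kernel $Q$;*

*(iv) $QR$ masks $Q(S,S)h(S)$ at cost $Q(S,S)\gamma(S)$, for every collision kernel $Q$.*

*(v) If finitely many kernels $R_j$ mask $h_j$ at costs $\gamma_j$, then $\sum_jR_j$ masks $\sum_jc_jh_j$ at cost $\sum_jc_j^2\gamma_j$, for all real $c_j$.*

Rules (i) and (iii) are a vector form of the rank–trace argument behind the inequalities of Welch (1974) and Vybíral (2020). Rule (iv) makes a query cheap unless its size is relevant to a given depth. This allows different depths to be combined without loss.

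### 4.3 The information inequality

**Lemma 4.3.** *Let $U$ be a centered Gaussian game with covariance $K\succeq gR$, where $R$ masks a function $h(s)$ at cost at most $1$. Let $G$ be a centered Gaussian game with covariance $gR$, and set*
$$\bar h=\sum_s\omega_sh(s),\qquad \Delta^2=\mathbb E\|P\phi(G)\|_2^2 .$$
*(a) Every unbiased algorithm satisfies*
$$\big(\mathbb E\|P(\widehat\phi-\phi)\|_2^2\big)^{1/2}\ge|\bar h|\sqrt{n/T}-\Delta.\tag{4}$$
*(b) Let $L_\zeta(S)=h(s)\langle\zeta,x_S\rangle/\sqrt n$, where $\zeta\sim N(0,\eta P)$ is independent of $U$. On $U+L_\zeta$, every algorithm satisfies (4) with $T+n/\eta$ in place of $T$. Moreover, $\operatorname{Var}L_\zeta(S)\le\eta\operatorname{Var}G(S)$.*

### 4.4 The matching estimators

Like SLICE, both estimators fit a control on earlier queries and then freeze it. They then apply the sampling scheme of Section 2.2. Both are unbiased for every game.

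**Paired linear control.** This estimator is for symmetric semi-values. Let $\chi_S=2\mathbf 1_S-\mathbf 1$ and $U^{\rm odd}(S)=(U(S)-U(S^c))/2$, so that $\phi(U)=\phi(U^{\rm odd})$.

1. Take $n$ columns of a Hadamard matrix of order $n'\in[n,2n)$ and multiply them by independent random signs. Read its rows as vectors $\chi_{S_a}$.
2. Set $b=\frac1{n'}\sum_aU^{\rm odd}(S_a)\chi_{S_a}$ and $\ell(S)=\langle b,\chi_S\rangle$.
3. Return $2b$ plus the sampling estimate of $\phi(U^{\rm odd}-\ell)$.

**Size-conditional linear control.** This estimator is for the Shapley value and has a parameter $\rho\in(0,1)$.

1. Partition $1\le d\le n/2$ into $O(\rho^{-1}\log n)$ intervals, each with $d_{\max}\le(1+\rho)d_{\min}$.
2. For each interval, query $\lceil n/\rho\rceil$ uniform coalitions of size $s_0=n-d_{\max}$. Let $\widehat\mu$ and $\widehat b$ be the sample means of $U(S)$ and $U(S)x_S/\nu_{s_0}$.
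3. Use the control $\widehat\mu+\langle\widehat b,x_S\rangle$ on that interval, and zero at sizes outside all intervals. By (1), each size in the interval contributes $\widehat b/(n-1)$ to the Shapley value of the control.

## 5 THEORY

### 5.1 Variance that no algorithm can remove

**Theorem 5.1 (Lower bound for every depth profile).** *Fix an integer $t\ge2$ and a Beta-Shapley or weighted Banzhaf value. There is $c>0$, depending only on these choices, such that the following holds. On every Gaussian tree ensemble of depth at most $\sqrt n$, every unbiased algorithm with $1\le T\le cn^t$ queries satisfies*
$$\mathrm{MSE}\ge c\,\frac{V[v^{(2t-1)}]}{T}.$$

Up to $c$, the right side is the bound (2) for sampling the trees of depth at least $2t-1$ with the best size distribution and no control variate.

**Remark 5.2 (The threshold is sharp).** For $n>2t$, a fixed linear rule computes the Shapley values of every game of order at most $2t$ from the $O(n^t)$ coalitions with $s\le t$ or $d\le t$ (Uribarri & Matakos, 2026, Theorem 3; see also Hu & Wang, 2023).

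This rule can be made unbiased on all games. Its error is a linear map that vanishes at order at most $2t$. It is therefore a linear combination of $(2t+1)$-fold coordinate differences, whose common kernel is exactly that class. Sampling one difference with an importance weight removes the bias, costs $2^{2t+1}$ queries and preserves exactness. So for trees of depth $2t-1$ or $2t$, the optimal error stays at the Monte Carlo level up to $cn^t$ queries, and it is zero at $Cn^t$ queries.

### 5.2 Optimality below $n^2$ queries

**Theorem 5.3.** *For every symmetric semi-value, every Gaussian tree ensemble of depth at most $\sqrt n$, and every $T\ge10n$, the paired linear control with a suitable size distribution has $\mathrm{MSE}\le C\,V[v^{(3)}]/T$, where $C$ is universal. Hence, for the Shapley and Banzhaf values and $10n\le T\le cn^2$,*
$$\inf_{\text{unbiased algorithms}}\mathrm{MSE}\ \asymp\ \frac{V[v^{(3)}]}{T},$$
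*with universal constants.*

The MSE of an estimator that chooses its queries nonadaptively and is linear in the answers depends only on the covariance of the game. For such estimators, these conclusions also hold for a single tree with random split features and independent centered leaf values of equal variance.

### 5.3 Query complexity at fixed order

Let $q^\star_s\propto(s(n-s))^{-1/2}$ be the Shapley sampling distribution used by SLICE, and put $\|U\|_\star^2=\sum_sq_s^\star\,\mathbb E_s[U(S)^2]$.

**Theorem 5.4.** *Fix $k\ge3$, and let $n\ge n_0(k)$ and $0<\varepsilon\le\varepsilon_0(k)$. Consider algorithms, biased or not, that estimate Shapley values with $\mathrm{MSE}\le\varepsilon^2\|U\|_\star^2$ on every game of order at most $k$. The least sufficient number of queries is*
$$\Theta_k\big(\min\{n/\varepsilon^2,\ n^{\lceil k/2\rceil}\}\big).$$

### 5.4 Exact leading constants

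The next result shows that, for $T=o(n^2)$, a cubic residual permits no first-order improvement over optimally allocated sampling.

**Theorem 5.5 (Odd-degree residuals).** *Take any semi-value and an integer $t\ge2$. Let $v_s\ge0$ vanish unless $\sigma_s^2\ge n^{-1/2}$. Let $U$ be the sum of a centered Gaussian size-wise affine game and an independent centered Gaussian residual with covariance $\sqrt{v_sv_{s'}}\,(g/\sigma\sigma')^{2t-1}$. Every unbiased algorithm satisfies*
$$\mathbb E\|P(\widehat\phi-\phi)\|_2^2\ge\Big(1-C_t\sqrt{T/n^t}\Big)_+^2\,\frac{V_\perp[v]}{T}.$$

Here $V_\perp[v]/T$ is the sampling bound obtained by using the affine part as an oracle control.

The second exact result includes all interaction orders and accounts for the cost of learning the control. The *flat ensemble* has covariance
$$\frac1{1+J}=\int_0^1(1-y)^J\,dy=\sum_{k\ge0}\frac{(2n)^k}{(2n+1)^{k+1}}B^k .$$
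The integral shows that the coefficients of the games $e_A$ have total variance $1/(n+1)$ at each order $|A|=0,\dots,n$.

**Theorem 5.6 (Flat ensemble).** *For the Shapley value and $T\ge n$, every unbiased algorithm satisfies*
$$\sqrt{T\cdot\mathrm{MSE}}\ge\tfrac12\ln n-\ln(T/n)-C.$$
*If $n\to\infty$, $T/(n\ln n)\to\infty$ and $T=n^{1+o(1)}$, then*
$$\inf_{\text{unbiased algorithms}}\mathrm{MSE}=(1+o(1))\,\frac{\ln^2n}{4T},$$
*and the size-conditional linear control attains this value.*

**Corollary 5.7 (Biased algorithms).** *Fix $\eta>0$. The lower bounds in Theorems 5.1, 5.5 and 5.6 hold for all algorithms after two changes. Replace $T$ by $T+n/\eta$ throughout, and add to $U$ an independent size-conditional linear game of variance at most $\eta\operatorname{Var}U(S)$ at each $S$.*

This follows by using part (b) of Lemma 4.3 in place of part (a). The added game does not change the within-size regression residual.

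## 6 CONCLUSION

For Gaussian tree ensembles, the residual left by pairing and a linear control sets the accuracy of Shapley and Banzhaf estimation below $n^2$ queries. Adaptive queries and arbitrary computation improve on it by at most a constant. On the flat ensemble at near-linear budgets, they do not improve even the leading constant of size-conditional linear controls. Unbounded gains require a larger budget or additional structure, such as sparsity (Section G).

## REFERENCES

Anonymous. Predictable size-conditional linear control variates for unbiased semi-value estimation. ICLR submission, 2027.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

I. Covert and S.-I. Lee. Improving KernelSHAP: Practical Shapley value estimation using linear regression. *AISTATS*, 2021.

P. Dubey, A. Neyman, and R. Weber. Value theory without efficiency. *Mathematics of Operations Research*, 1981.

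F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran, and R. T. Witter. An odd estimator for Shapley values. arXiv:2602.01399, 2026.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral. Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, 2021.

L. Hu and K. Wang. Computing SHAP efficiently using model structure information. arXiv:2309.02417, 2023.

W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.

Z. Liu, K. Lee, Y. Zhang, and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.

S. Lundberg et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2020.

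R. Mitchell, J. Cooper, E. Frank, and G. Holmes. Sampling permutations for Shapley value estimation. *JMLR*, 2022.

H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 1970.

D. Rundel, F. Fumagalli, M. Muschalik, B. Bischl, and M. Feurer. ShaplEIG: Bayesian experimental design for Shapley value estimation. arXiv:2606.02247, 2026.

J. Traub, G. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

G. Uribarri and A. Matakos. The price of exact Shapley values: Lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

V. Vatutin and V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and Its Applications*, 1982.

J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 2020.

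L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.

R. T. Witter, Y. Liu, and C. Musco. Regression-adjusted Monte Carlo estimators for Shapley values and probabilistic values. *NeurIPS*, 2025.

## A Auxiliary Identities and Masking

### A.1 Proof of Lemma 4.2

For (i), the matrix $M=\sum_aw_ay_a^\top$ has rank at most the length of the list. Inequality (3) follows from $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$.

For (ii), replace $w_a$ by $f(S_a)w_a$.

For (iii), write $Q(S,S')=\langle\psi_S,\psi_{S'}\rangle$ and apply (3) to $w_a\otimes\psi_{S_a}$ and $y_a\otimes\psi_{S_a}$.

For (iv), fix an outcome of the labeling. Applying (3) to the coalitions with label $j$ gives $X_j^2\le C_jE_j$, where $X_j,C_j,E_j$ are the three sums in (3) restricted to that sublist. By Cauchy–Schwarz,
$$\Big(\mathbb E\sum_jX_j\Big)^2\le\Big(\mathbb E\sum_jC_j\Big)\Big(\mathbb E\sum_jE_j\Big).$$
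In the first two expectations, term $a$ receives weight $Q(S_a,S_a)$. In the third, the pair $(a,b)$ receives weight $Q(S_a,S_b)$. This is the claim.

For (v), let $X_j^2\le C_jE_j$ be (3) for $R_j$. Then $(\sum_jc_jX_j)^2\le(\sum_jc_j^2C_j)(\sum_jE_j)$. ∎

### A.2 Four collision kernels

The first three procedures use a single label.

| Kernel | Diagonal | Procedure |
|---|---|---|
| $I/n$ | $\delta$ | Draw a uniform player $i$. Keep $S$ if $i\notin S$. |
| $B$ | $\theta$ | Draw $i$ and a fair coin. Discard $S$ on heads if $i\notin S$. |
| $e^{-\lambda J}$ | $e^{-\lambda d}$ | Mark players independently with probability $1-e^{-\lambda}$. Keep $S$ if it contains every marked player. |
| $I/(J+\kappa)$ | $d/(d+\kappa)$ | Randomly order the players and $\kappa\ge1$ dummies. Label $S$ by the first element among $S^c$ and the dummies. Discard $S$ if this is a dummy. |

The last procedure is min-hashing (Broder, 1997). Two coalitions collide exactly when the first element among $S^c\cup S'^c$ and the dummies lies in $S^c\cap S'^c$.

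Since $J/n=\delta+\delta'-I/n$, we also have the decomposition
$$B=\theta\theta'+\frac g4+\frac I{4n}.\tag{5}$$
All three terms are PSD, and so are their products, by Schur's product theorem.

### A.3 The remainder $\Delta$

By (1),
$$\Delta^2=n\sum_{s,s'}\frac{\omega_s\omega_{s'}}{\sigma^2\sigma'^2}\,\mathbb E[g^2R],\tag{6}$$
where $S,S'$ are independent and uniform at sizes $s,s'$.

The variable $I$ is hypergeometric, with $ng=I-\mathbb EI$ and $\operatorname{Var}I=n^2\sigma^2\sigma'^2/(n-1)\le2n\sigma^2\sigma'^2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982). Its third central moment is therefore at most its variance. For such a sum, Rosenthal's (1970) inequality gives
$$\mathbb E(ng)^{2t}\le C_t\big((\operatorname{Var}I)^t+\operatorname{Var}I\big).$$
Substituting into (6), if $R=g^{2t-2}Q$ and $|Q(S,S')|\le f(s)f(s')$, then
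$$\Delta^2\le C_t\Big[n^{1-t}\Big(\sum_s\omega_sf(s)\sigma^{2t-2}\Big)^2+n^{2-2t}\Big(\sum_s\omega_sf(s)\Big)^2\Big].\tag{7}$$

## B Proof of Lemma 4.3

Write $U=G+U'$, where $U'$ is centered Gaussian and independent of $G$. Set $\psi_S=h(s)x_S/\sqrt n$, so that $L_\zeta(S)=\langle\zeta,\psi_S\rangle$. Taking $y_a=x_{S_a}/\sqrt n$ in (3), every list of length $T$ satisfies
$$\Big(\sum_a\langle w_a,\psi_{S_a}\rangle\Big)^2\le T\,\mathbb E\Big\|\sum_aw_aG(S_a)\Big\|^2.\tag{8}$$

**The score.** Apply (8) to the list of all coalitions. It shows that each coordinate of $S\mapsto\psi_S$ is orthogonal to the null space of the covariance matrix of $G$, and hence lies in its range. There is thus a random vector $Z\in\mathbf 1^\perp$, linear in $G$, with $\mathbb E[G(S)Z]=\psi_S$. For fixed $\zeta\in\mathbf 1^\perp$, the law of $G+L_\zeta$ has density
$$\exp\big(\langle\zeta,Z\rangle-\tfrac12\operatorname{Var}\langle\zeta,Z\rangle\big)\tag{9}$$
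with respect to the law of $G$. Also, (1) gives
$$P\phi(L_\zeta)=\frac{\bar h\sqrt n}{n-1}\,\zeta.\tag{10}$$

**Fixed queries.** For a fixed list, Gaussianity gives $\bar Z:=\mathbb E[Z\mid G(S_1),\dots,G(S_T)]=\sum_aw_aG(S_a)$ for some vectors $w_a$. Then
$$\mathbb E\|\bar Z\|^2=\mathbb E\langle\bar Z,Z\rangle=\sum_a\langle w_a,\psi_{S_a}\rangle,$$
so (8) implies $\mathbb E\|\bar Z\|^2\le T$.

**Adaptive queries.** Let $\mathcal F$ be generated by $U'$, the seed and the transcript. Given $U'$ and the seed, each query is determined by earlier answers. By induction on the queries, the conditional law of $G$ is the Gaussian conditional law for the realized list, as if that list had been fixed (cf. Traub et al., 1988). Thus $\operatorname{tr}\operatorname{Cov}(Z\mid\mathcal F)\ge\operatorname{tr}\operatorname{Cov}Z-T$, and the law of total variance yields
$$\mathbb E\|\mathbb E[Z\mid\mathcal F]\|^2\le T.$$

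**Part (a).** We may assume that the error is finite. Unbiasedness gives $\mathbb E[P\widehat\phi(U+L_\zeta)]=P\phi(L_\zeta)$. Express the left side using (9) and differentiate at $\zeta=0$. This is valid because $P\widehat\phi$ is square integrable and $Z$ is Gaussian. Taking the trace and using (10) gives $\mathbb E\langle P\widehat\phi,Z\rangle=\bar h\sqrt n$.

The vector $\phi(U')$ is independent of $Z$, and $\widehat\phi-\phi(U')$ is $\mathcal F$-measurable. Therefore
$$|\bar h|\sqrt n=\big|\mathbb E\langle P(\widehat\phi-\phi(U')),\mathbb E[Z\mid\mathcal F]\rangle\big|\le\sqrt T\,\big(\mathbb E\|P(\widehat\phi-\phi(U'))\|^2\big)^{1/2}.$$
Since $\phi(U')=\phi(U)-\phi(G)$, the triangle inequality proves (4).

**Part (b).** Reveal $U'$ and the seed. For a fixed list, the answers form a Gaussian shift model in $\zeta$ with Fisher matrix $F=\operatorname{Cov}\bar Z$, and $\operatorname{tr}F\le T$. The posterior covariance on $\mathbf 1^\perp$ is $(F+P/\eta)^{-1}$. By the arithmetic–harmonic mean inequality, its trace is at least $(n-1)^2/(T+n/\eta)$. As above, the same holds for an adaptively chosen list. By (10),
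$$\mathbb E\|P(\widehat\phi-\phi(U')-\phi(L_\zeta))\|^2\ge\frac{n\bar h^2}{T+n/\eta},$$
and the triangle inequality again applies.

Finally, (3) for one coalition gives $h(s)^2\le R(S,S)$. Hence $\operatorname{Var}L_\zeta(S)=\eta h(s)^2\sigma^2\le\eta\operatorname{Var}G(S)$. ∎

## C Proof of Theorem 5.1

Put $r=2t-1$. Implied constants depend only on $t$ and the semi-value parameters. Taking $c$ small lets us assume that $n$ is large. We also assume that $a_k>0$ for some $k\ge r$, since otherwise there is nothing to prove.

For each $r\le k\le\sqrt n$, we choose a kernel $R_k$ with $B^k\succeq gR_k$ that masks $h_k$ at cost $\gamma_k$. Let $\Delta_k$ be its remainder. By rules (ii) and (v), $R=\sum_ka_kR_k$ masks $h=\sum_kc_k\sqrt{a_k}\,h_k$ at cost $\gamma=\sum_kc_k^2\gamma_k$. Its remainder satisfies $\Delta^2=\sum_ka_k\Delta_k^2$.

We will find coefficients $c_k$ and a number $\Gamma$ such that
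$$\gamma\lesssim1,\qquad \bar h\gtrsim\sqrt\Gamma,\qquad \Delta^2\lesssim n^{1-t}\Gamma,\qquad V[v^{(r)}]\lesssim n\Gamma.\tag{11}$$
After rescaling $h$ by a constant, Lemma 4.3 then gives
$$\sqrt{\mathrm{MSE}}\ge\sqrt\Gamma\,\big(c_1\sqrt{n/T}-C_1n^{(1-t)/2}\big).$$
For $T\le cn^t$, this proves the theorem.

### C.1 Weighted Banzhaf values

By (5), we may take
$$R_k=4^{-r}g^{2t-2}B^{k-r}.\tag{12}$$
Apply rule (iii) with $Q=g^{t-1}B^{\lfloor(k-r)/2\rfloor}$, and rule (iv) with $Q=B$ if $k-r$ is odd. Then $R_k$ masks
$$h_k=2^{-r}\sigma^{2t-2}\theta^{\lceil(k-r)/2\rceil}$$
at cost at most $1$.

Set $\vartheta=(1+p_0)/2$, $\Gamma=\sum_{k\ge r}a_k\vartheta^k$ and $c_k=(a_k\vartheta^k/\Gamma)^{1/2}$. Then $\gamma\le1$.

By Chebyshev's inequality, the sizes with $|p-p_0|\le2/\sqrt n$ have $\omega$-mass at least $1/2$. At these sizes $h_k\gtrsim\vartheta^{k/2}$, because $k\le\sqrt n$. Thus $\bar h\gtrsim\sqrt\Gamma$.

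Let $Y\sim\mathrm{Bin}(n-1,p_0)$. Since $\theta/\vartheta\le\exp((p-p_0)/(1+p_0))$, Hoeffding's lemma gives
$$\mathbb E\theta_Y^k\le\mathbb E\theta_{Y+1}^k\lesssim\vartheta^k\qquad(k\le\sqrt n).$$
As $B\le\sqrt{\theta\theta'}$, we may use (7) with $f\lesssim\theta^{k/2}$. Together with $\omega_s\le m_s+m_{s+1}$, this gives $\Delta_k^2\lesssim n^{1-t}\vartheta^k$.

Finally, $\Lambda_s\le n(m_s/\sqrt s+m_{s+1}/\sqrt{n-s})$. Both $\mathbb E(Y+1)^{-1}$ and $\mathbb E(n-Y)^{-1}$ are $O(1/n)$. Cauchy–Schwarz and the preceding moment bound yield $\sum_s\Lambda_s(v_s^{(r)})^{1/2}\lesssim\sqrt{n\Gamma}$. This proves (11).

### C.2 Beta-Shapley values

We use $\theta^{k/2}\le e^{-k\delta/4}$ and the bound
$$\frac1n\sum_s\delta^{b-1}p^{-1/2}e^{-k\delta/4}\le C_b\,k^{-b}\qquad(b>0,\ 1\le k\le n).\tag{13}$$
To obtain it, compare the part $\delta\le1/2$ with a Gamma integral. The remaining part is $O(e^{-k/8})$.

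**One depth.** For $k\ge2t$, put $j=\lfloor(k-2t)/2\rfloor$, so that $k-j\ge\max(2t,k/2)$. Write $B^k=B^jB^{k-j}$, expand the second factor by (5), and keep one multinomial term. This shows $B^k\succeq gR_k$ for
$$R_k=N_k\,g^{2t-2}\,\frac In\,B^j(\theta\theta')^{k-j-2t},\qquad N_k=\frac{4^{-2t}(k-j)!}{(2t-1)!\,(k-j-2t)!}\asymp k^{2t}.$$
Apply rule (iii) to $g^{t-1}$, rule (iv) to $I/n$ and to each factor $B$, and rule (ii) to the rest. We obtain
$$h_k=\sqrt{N_k}\,\sigma^{2t-2}\,\delta\,\theta^{k-2t},\qquad \gamma_k=\delta\theta^j\lesssim\delta e^{-k\delta/4}.$$

There are $\Theta(n/k)$ sizes with $1/(4k)\le\delta\le1/(2k)$. At each of them, $h_k\gtrsim1$ and $\omega_s\gtrsim k^{1-\alpha}/n$. Hence $\bar h_k\gtrsim k^{-\alpha}$.

Since $I/n\le\sqrt{\delta\delta'}$ and $B\le1$, inequality (7) applies with $f\lesssim k^t\delta^{1/2}\theta^{k/2}$. By (13) and $k\le\sqrt n$,
$$\Delta_k^2\lesssim k^{1-2\alpha}\big(n^{1-t}+(k/n)^{2t-2}\big)\lesssim k^{1-2\alpha}n^{1-t}.$$

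For $k=r$, use (12). It has $\gamma_r=1$, $\bar h_r\gtrsim1$ and $\Delta_r^2\lesssim n^{1-t}$.

**All depths.** Let $E_l$ be the sum of $a_k$ over $k\ge r$ with $2^l\le k<2^{l+1}$, and omit bands with $E_l=0$. Define
$$\sqrt\Gamma=\sum_l2^{l(1/2-\alpha)}\sqrt{E_l},\qquad c_k=\sqrt{ka_k/E_l}\quad(k\text{ in band }l).$$
The total cost is bounded uniformly in $\delta$, because
$$\gamma\lesssim1+\sum_l2^l\delta\,e^{-2^l\delta/4}\lesssim1.$$
The bounds for one depth give
$$\bar h\gtrsim\sum_lE_l^{-1/2}\sum_{k\text{ in band }l}a_kk^{1/2-\alpha}\gtrsim\sqrt\Gamma,\qquad \Delta^2\lesssim n^{1-t}\sum_{k\ge r}a_kk^{1-2\alpha}\le n^{1-t}\Gamma.$$

Lastly, $\Lambda_s\lesssim n^{-1/2}\delta^{\alpha-3/2}p^{-1/2}$ and $(v_s^{(r)})^{1/2}\le\sum_l\sqrt{E_l}\,e^{-2^l\delta/4}$. Applying (13) with $b=\alpha-1/2$ gives $V[v^{(r)}]\lesssim n\Gamma$. This proves (11). ∎

## D Matching Rates

### D.1 Proof of Theorem 5.3

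The residual $W=U^{\rm odd}-\ell$ is linear in $U$. If $U$ has order at most two, then $U^{\rm odd}$ is linear in $\chi_S$, and orthogonality of the Hadamard columns gives $W=0$. We may therefore discard the trees of depth at most two.

Put $\bar v_s=(v_s^{(3)}+v_{n-s}^{(3)})/2$ and $\tau=2p-1$. Then $\mathbb E\,U^{\rm odd}(S)^2\le\bar v_s$. Since $\theta=\frac34(1+\tau/3)$, the binomial theorem gives
$$\bar v_s\ge\sum_{k\ge3}a_k(3/4)^k\big(1+k(k-1)\tau^2/18\big).\tag{14}$$

To bound $\ell$, first take $U=e_A$. Each signed Hadamard row is uniform on the cube, so Bessel's inequality gives $\mathbb E\|b\|^2\le2^{-|A|}$. For $i\notin A$, the coordinate $b_i$ is the sign of column $i$ times a function of the signs in $A$. It is therefore uncorrelated with every other coordinate.

For $i\ne j$, we have $\mathbb E_s[\chi_i\chi_j]=(n\tau^2-1)/(n-1)\in[-1,\tau^2]$. Using $(\sum_{i\in A}b_i)^2\le|A|\,\|b\|^2$, we obtain
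$$\mathbb E\,\mathbb E_s[\ell(S)^2]\le(2+|A|\tau^2)\,2^{-|A|}.$$

For the random set $A$ associated with depth $k$, we have $|A|\le k$. Moreover, $\mathbb E2^{-|A|}$ is the mean of $\theta^k$ over a uniform coalition in $2^{[n]}$. By Hoeffding's lemma, this is at most $(3/4)^ke^{k^2/(18n)}$.

The coefficients of the games $e_A$ are independent and centered, so their contributions to the second moment add. Since $k\le\sqrt n$, (14) gives $\mathbb E\,\mathbb E_s[W(S)^2]\le C\bar v_s$.

The pilot and the two boundary coalitions use at most $4n$ queries. At least $T/4$ complementary pairs remain. Choose $q_s\propto\Lambda_s\sqrt{\bar v_s}$, or any positive $q$ if $\bar v=0$. By (2), $\mathrm{MSE}\le4C\,V[\bar v]/T$. Symmetry gives $\Lambda_s=\Lambda_{n-s}$, and hence $V[\bar v]\le2V[v^{(3)}]$. The matching lower bound is Theorem 5.1 with $t=2$. ∎

### D.2 Proof of Theorem 5.4

Let $t=\lceil k/2\rceil$. Since $\sum_s(s(n-s))^{-1/2}\le\pi$, inequality (2) with $q=q^\star$ gives $\mathrm{MSE}\le\pi^2n\|U\|_\star^2/T$. Remark 5.2 gives zero error with $O(n^t)$ queries. Together these prove the upper bound.

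For the lower bound, let $G$ have covariance $g^{2t-1}$. By rule (iii), $R=g^{2t-2}$ masks $h=\sigma^{2t-2}$ at cost $1$. We have $\bar h\gtrsim1$, and (7) gives $\Delta^2\lesssim n^{1-t}$.

Apply Lemma 4.3(b) with $\eta=1$. The vector $x_S$ is linear in $\mathbf 1_S$ and $\sigma^2$ is quadratic, so $G+L_\zeta$ has order at most $2t-1\le k$. Also $\mathbb E\|G+L_\zeta\|_\star^2\le2$. Averaging the assumed guarantee gives
$$\sqrt2\,\varepsilon\ge c\sqrt{\frac n{T+n}}-Cn^{(1-t)/2}.$$
Thus $T+n\gtrsim\min\{n/\varepsilon^2,n^t\}$. For small $\varepsilon$ and large $n$, the additive $n$ can be absorbed. ∎

## E Exact Constants

### E.1 Proof of Theorem 5.5

The residual has covariance $gR$, with $R=g^{2t-2}f(s)f(s')$ and $f=\sqrt{v_s}\,\sigma^{1-2t}$. By rules (ii) and (iii), $R$ masks $h=\sqrt{v_s}/\sigma$ at cost $1$. Thus $n\bar h^2=V_\perp[v]$.

On the support of $v$, we have $\sigma^{-4(t-1)}\le n^{t-1}$. Both terms of (7) are therefore at most $C_tn^{1-t}\bar h^2$. Substitution into (4) proves the claim. ∎

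### E.2 Proof of the lower bound in Theorem 5.6

Let $\kappa=\lceil T/n\rceil$ and $\lambda=\kappa/n$. If $\kappa^2>n$, the claim is vacuous for a suitable $C$, so assume $\kappa^2\le n$.

Since $e^{-yJ}$ is PSD for every $y\ge0$,
$$\frac1{1+J}=\int_0^\infty e^{-y(1+J)}dy\ \succeq\ e^{-\lambda(1+J)}\int_0^\infty e^{-y(\kappa+J)}dy=\frac{e^{-\lambda(1+J)}}{J+\kappa}.$$
Set $z=d+d'+\kappa$, so that $J+\kappa=z-I$. The kernel $1/z=\int_0^\infty e^{-yz}dy$ is PSD, and
$$\frac1{J+\kappa}=\frac1z+\frac I{z^2}+I\cdot\frac1{z^2}\cdot\frac I{J+\kappa}.\tag{15}$$
The first two terms are covariances of size-wise affine games. The third is $I$ times the square of a PSD kernel times a collision kernel.

As $I\succeq ng$, we conclude that $1/(1+J)\succeq gR$ for
$$R=n\,e^{-\lambda}\,e^{-\lambda J}\,\frac1{z^2}\,\frac I{J+\kappa}.$$
By Lemma 4.2 and Section A.2, $R$ masks
$$h=\sqrt n\,e^{-\lambda(d+1/2)}\frac{d}{(d+\kappa)(2d+\kappa)}$$
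at cost at most $1$. Keeping only the sizes with $\kappa\le d<n/\kappa$ gives
$$\bar h\sqrt n\ge\sum_{\kappa\le d<n/\kappa}\frac1{2d}\Big(1-\frac{3\kappa}{2d}-2\lambda d\Big)\ge\frac12\ln\frac n{\kappa^2}-C.$$

It remains to bound $\Delta$. Since $J\ge(d+d')/2$, we have $R\le2nIz^{-3}e^{-\lambda(d+d')/2}$. The third-moment bound of Section A.3 gives
$$\mathbb E[g^2I]\le\frac{(\mathbb EI+1)\operatorname{Var}I}{n^2}\le\frac{2\sigma^2\sigma'^2}{n}\Big(\frac{dd'}n+1\Big).$$
Insert this into (6) and group the terms by $j=d+d'$. There are at most $j$ such terms, each with $dd'\le j^2/4$. Hence
$$\Delta^2\le\frac1{n^2}\sum_{j\ge1}e^{-\lambda j/2}+\frac4n\sum_{j\ge1}\frac1{(j+\kappa)^2}\le\frac6{n\kappa}\le\frac6T.$$
Lemma 4.3 and $\kappa\le2T/n$ complete the proof. ∎

### E.3 Proof of the upper bound in Theorem 5.6

Let $\mu_s+\langle b_s,x_S\rangle$, with $b_s\perp\mathbf 1$, be the least-squares fit to $U$ at size $s$. The second moment left by the learned control is the sum of three terms: the least-squares residual, the squared bias from fitting at $s_0$, and the pilot variance.

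**Least-squares residual.** Take $\kappa=1$ in (15). It represents $U$ as a size-wise affine game plus an independent game of variance
$$\frac{d^2}{(2d+1)^2(d+1)}\le\frac1{4d}.$$
The least-squares residual has no larger second moment.

**Bias.** Consider $U=e_A$ with $0<|A|<n$; the other two cases have no bias. Put $\pi_s=\mathbb E_s[e_A]$. Direct calculation gives
$$\mu_s=\pi_s,\qquad b_s=\frac{\pi_s}{s}\cdot\frac{n(n-1)}{n-|A|}\,x_A.$$
Both $\pi_s$ and $\pi_s/s$ are nondecreasing, and $s_0\le s$. If $\pi_s=0$, there is no bias. Otherwise, passing from $s$ to $s_0$ multiplies each of $\mu_s$ and $b_s$ by a number in $[\pi_{s_0}/\pi_s,1]$. By Bessel's inequality, the squared bias is at most
$$(1-\pi_{s_0}/\pi_s)^2\big(\mu_s^2+\nu_s\|b_s\|^2\big)\le(1-\pi_{s_0}/\pi_s)^2\pi_s\le\pi_s-\pi_{s_0}.$$
Summing over the independent coefficients of the games $e_A$ bounds the expected squared bias by
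$$\frac1{1+d}-\frac1{1+d_{\max}}\le\frac\rho d.$$

**Pilot variance.** At size $s_0$, we have $\|x_S\|^2=(n-1)\nu_{s_0}$. Also $\nu_s\le\nu_{s_0}$, because $s\ge s_0\ge n/2$. Therefore
$$\mathbb E(\widehat\mu-\mu_{s_0})^2+\nu_s\,\mathbb E\|\widehat b-b_{s_0}\|^2\le\frac{n}{\lceil n/\rho\rceil}\cdot\frac1{1+d_{\max}}\le\frac\rho d.$$

**Total error.** The residual profile is thus at most $\widetilde v_s=(1/4+2\rho)/d$ for $d\le n/2$, and at most $\widetilde v_s=1/d$ otherwise. Since $\Lambda_s=\sqrt{n/(d(n-d))}$,
$$\sqrt{V[\widetilde v]}=\sqrt{1/4+2\rho}\,\ln n+O(1).$$
Choose $\rho=(n\ln n/T)^{1/3}\to0$. The pilots use $O(n\ln n/\rho^2)=O(\rho T)$ queries. Spend the remaining budget according to $q_s\propto\Lambda_s\sqrt{\widetilde v_s}$. By (2), the MSE is at most $(1+o(1))\ln^2n/(4T)$. ∎

## F Extended Related Work

**Control variates and efficiency.** The decomposition into a size-wise mean and a linear term, fitted on past samples, comes from SLICE (Anonymous, 2027), which builds on Li et al. (2026). Its variance guarantee compares the estimator with its own global-only version. Liu et al. (2026) optimize first-order MSE over sampling laws and surrogates from a chosen working class. Our lower bounds impose neither a sampling model nor a working class. Paired sampling is due to Covert & Lee (2021), and Fumagalli et al. (2026) explain it through the odd part of the game. Our Hadamard pilot is a classical fold-over design.

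**Exact computation.** The closest lower bound is that of Uribarri & Matakos (2026). They show that exact Shapley values at order $k$ require $\Theta(n^{\lceil k/2\rceil})$ queries, even adaptively, and note that this does not constrain approximation. Theorems 5.1 and 5.4 give the corresponding strong converse: below a constant fraction of that budget, the Monte Carlo rate cannot be improved.

**Quadrature and kernel methods.** Hinrichs et al. (2021) use the inequality of Vybíral (2020) to prove quadrature lower bounds. We combine a vector form of that technique with collision kernels and the classical Cramér–Rao argument. The thresholds at $n^t$ resemble those of Ghorbani et al. (2021) for kernel regression, where about $n^t$ random samples learn degree $t$. With chosen queries and Shapley targets, the same budget reaches degree $2t$.

## G Limitations and Future Work

Gaussian ensembles have dense interactions. A nonlinear method that learns a small or sparse ensemble can beat our bounds on that ensemble. The constants in Theorems 5.1 and 5.3 are not optimized and leave room for useful constant-factor gains. We report no experiments.

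The matching estimators choose their size distribution from the depth profile, and they use either pairing or a linear coefficient that varies with size. We do not claim optimality for SLICE's fixed sampling distribution or its online gate.

Theorem 5.3 matches the lower bound only for symmetric semi-values below $n^2$ queries. Determining the exact leading constant for an arbitrary depth profile remains open.
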